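# One Calculation for the Mean and Variance of Knuth's Backtrack Estimate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Knuth estimates the total cost of a finite tree from one random path. He showed that the estimate is unbiased for all positive branching probabilities, and exact when they are proportional to the subtree costs. For nonnegative costs he also bounded the variance when proportionality holds within a factor α. We derive all three results, with his constant, from one formula for a single move of the walk. The simplification is in the variance bound and in the common proof. For unbiasedness alone we do not improve on Knuth's two-sentence argument.

---

A search tree that is too large to traverse can still be sampled. In the method of Knuth [7], one follows a random path from the root and lets each node on it stand for the nodes that were passed over. Knuth's analysis consists of three theorems: the estimate is right on average, it is always right if the branches are weighted ideally, and its variance is bounded if they are weighted nearly ideally. The last of these has much the longest proof.

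This note proves the three together. Imagine an observer who knows the whole tree and who, after each move, forecasts the final estimate. The first forecast is the true cost and the last is the estimate itself. Each move is a fair bet, and nearly ideal weights keep the possible outcomes of that bet close to one another.

The claim of greater simplicity needs one qualification. If Knuth's Theorem 1 (unbiasedness) is taken by itself as his main theorem, then this note falls short, since his first proof of it is shorter than ours. The claim concerns his Theorem 3 (the variance bound) and the combined statement, for which we know of no earlier proof as simple as the one below.

Section 1 illustrates the forecasts, Section 2 defines the procedure, and Section 3 contains the theorem and its complete proof. Section 4 compares this proof with earlier ones and examines the hypotheses. Section 5 draws two further conclusions from the same formula.

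## 1. A small example.

Take the seven-node tree of Figure 1, give every node cost 1, and toss a fair coin at each fork. A node visited on level k then stands for 2ᵏ nodes. The estimate is therefore 1+2 = 3, or 1+2+4 = 7, or 1+2+4+8 = 15, according to where the walk stops.

```
          7
         / \
        3   11
           /  \
          7    15
              /  \
            15    15
```

*Figure 1. A tree of total cost 7, labeled with forecasts.*

Each label is the estimate we would obtain by stopping at that node and accounting for its subtree exactly. For instance, the right child of the root heads a subtree of five nodes, so its label is 1 + 2·5 = 11. The root shows the true cost, the leaves show the estimates, and every internal label is the average of the labels just below it.

## 2. The general procedure.

Let T be a finite rooted tree whose nodes lie on levels 0, 1, …, n or some of these, and let each node t have a real cost c(t). Write cost(t) for the sum of the costs of t and all its descendants, and cost(T) for the sum over the whole tree.

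At each nonterminal node t, with children t₁, …, t_d, we are given positive probabilities p₁, …, p_d with sum 1. They may vary arbitrarily from node to node. Knuth's procedure is the following.

**Step W1.** [Start.] Set t ← root, D ← 1, C ← c(t).

**Step W2.** [Stop at a leaf.] If t has no children, stop and output X = C.

**Step W3.** [Move down.] Choose j with probability p_j. Set t ← t_j, then D ← D/p_j, then C ← C + D·c(t). Return to W2.

The choice p_j = 1/d is Knuth's basic method, and the general case is his importance sampling version. (See Rote [8] for an extension to acyclic graphs, and Jensen [6] for one that follows several paths at once.)

The quality of the probabilities at a node is measured by the ratios

$$q_j=\operatorname{cost}(t_j)/p_j ,\qquad 1\le j\le d .$$

## 3. The mean and the variance.

Parts (a), (b), and (c) below are Theorems 1, 2, and 3 of [7], with (a) in its form for arbitrary probabilities.

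**Theorem.** *Let X be the output of the procedure.*

*(a) We have E X = cost(T).*

*(b) If at every nonterminal node the positive numbers p_j are proportional to the numbers cost(t_j), that is, if q₁ = ⋯ = q_d, then X = cost(T) always.*

*(c) Suppose that all costs are nonnegative, and that for some α ≥ 1 we have q_j ≤ αq_i for all i and j at every nonterminal node. Then*

$$\operatorname{var}(X)\le(\beta^n-1)\operatorname{cost}(T)^2,\qquad \beta=\frac{(1+\alpha)^2}{4\alpha}.$$

**Proof.** Whenever the procedure is at Step W2, define the *forecast*

$$Z=C+D\,\bigl(\operatorname{cost}(t)-c(t)\bigr)=C+D\sum_j\operatorname{cost}(t_j).$$

It equals cost(T) at the start and X at the end. A move to t_j adds (D/p_j)c(t_j) to C and makes the second term (D/p_j)(cost(t_j) − c(t_j)). Hence, in terms of the present C and D, the next forecast is

$$Z'=C+Dq_j\quad\text{with probability }p_j. \tag{1}$$

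Let E′ denote the average over this one move, given the path so far. Once the walk has stopped we put Z′ = Z, so that we may always count exactly n moves.

(a) Since p_jq_j = cost(t_j), formula (1) gives E′Z′ = Z. So the expected forecast never changes, and E X = cost(T).

(b) If the q_j are equal, Z′ has only one possible value, which must be its mean Z. So the forecast itself never changes.

(c) Let m be the least possible value of Z′. Since C ≥ 0 and D > 0, formula (1) and the hypothesis give m ≤ Z′ ≤ αm. Thus

$$(Z'-m)(\alpha m-Z')\ge0. \tag{2}$$

Expand, average, and complete the square:

$$E'(Z'^2)\;\le\;(1+\alpha)mZ-\alpha m^2\;=\;\beta Z^2-\frac{\bigl((1+\alpha)Z-2\alpha m\bigr)^2}{4\alpha}\;\le\;\beta Z^2 .$$

Each move therefore multiplies the expected square of the forecast by at most β. After n moves we have E(X²) ≤ βⁿ cost(T)², and we subtract (E X)² = cost(T)². ∎

## 4. Remarks on the proof and its hypotheses.

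None of the ingredients is new. The expression Z is Knuth's own: he uses it as an invariant in proving (b), for ideal probabilities only. We keep it for all probabilities, where it becomes the martingale of conditional expectations of X. Martingales built from an accumulated cost and a remaining cost are standard in simulation; see Henderson and Glynn [4]. Mean-square bounds for nearly ideal importance sampling of Markov processes appear in Awad, Glynn, and Rubinstein [1]. Passing from (2) to a second-moment bound is the classical proof of inequalities of Kantorovich type; see Diaz and Metcalf [3] and Bhatia and Davis [2]. Our contribution is only to put these pieces together.

To see what is saved, recall that Knuth reaches (c), after proving (a), in five stages:

1. He writes a recurrence for the generating function of the estimate.
2. He differentiates it to obtain a recurrence for the variance.
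3. He states an extremal inequality, leaving its derivation to calculus.
4. He converts a sum over pairs of children into a second moment.
5. He carries out an induction over subtrees, applying the inequality to both terms of the recurrence.

The first two stages can be replaced by the law of total variance, as in Rote [8, Section 3]. But a recurrence of this kind, like that of Jensen [6, Theorem 5.1], still has to combine the variances within the subtrees with the variation between them.

In Section 3 no variance of a subtree occurs. Each subtree enters only through its true cost, so a move has just d possible outcomes, and the inequality is applied once to these d numbers. Its derivation is included in the proof.

Part (a) alone is another matter. Knuth observes that a node t reached with probability P(t) contributes c(t)/P(t) when reached, and hence c(t) on average. This is the argument of Horvitz and Thompson [5], and we see nothing that could be removed from it.

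Knuth allows the probabilities to be determined in any manner, and our formulation loses nothing here. A node determines the path leading to it, so dependence on the path is covered. If the probabilities use additional random numbers, fix these in advance, apply the results for E X and E(X²), and then average. For signed costs the averaging is legitimate because (a), applied to |c|, gives E|X| ≤ Σ|c(t)|.

Nonnegativity in (c) is implicit in [7], where costs are running times, and it cannot be dropped. A root of cost −2 with two leaves of cost 1, chosen with probabilities 1/3 and 2/3, satisfies the ratio condition with α = 2. Here cost(T) = 0, but var(X) = 1/2.

The constant in (c) is best possible for every n and α. Take the complete binary tree of height n, with cost 1 at the leaves and 0 elsewhere, and use p₁ = 1/(1+α), p₂ = α/(1+α) at every fork. Then q₁ = αq₂, cost(T) = 2ⁿ, and

$$E(X^2)=\sum_{t\text{ a leaf}}\frac1{P(t)}=\Bigl(\frac1{p_1}+\frac1{p_2}\Bigr)^n=(4\beta)^n=\beta^n\operatorname{cost}(T)^2 .$$

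## 5. Two further consequences.

Knuth also gives an exact formula for the variance. We did not need it, but it follows at once from (1).

**Corollary 1** (Knuth [7]). *For arbitrary real costs and positive probabilities,*

$$\operatorname{var}(X)=\sum_{t\in T}\frac1{P(t)}\sum_{i<j}p_ip_j(q_i-q_j)^2 ,$$

*where the inner sum is taken over pairs of children of t.*

**Proof.** At node t we have D = 1/P(t). By (1) and E′Z′ = Z, the difference E′(Z′²) − Z² is D² times the variance of the randomly chosen q_j, and that variance is the inner sum. Multiply by P(t) and add over t. The left sides telescope to E(X²) − cost(T)². ∎

A concern raised in [7, Section 4] is that an unbiased estimate may nearly always be much too small. Inequality (2) limits this danger too.

**Corollary 2.** *Under the hypotheses of (c), if cost(T) > 0, then X > 0 and E(1/X) ≤ βⁿ/cost(T). Consequently, for every λ > 0,*

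$$\Pr\bigl(X\le\operatorname{cost}(T)/\lambda\bigr)\le\beta^n/\lambda .$$

**Proof.** If Z > 0, then αm ≥ E′Z′ = Z > 0, so Z′ ≥ m > 0. Thus all forecasts are positive. Divide (2) by Z′ and average, obtaining

$$\alpha m^2\,E'(1/Z')\;\le\;(1+\alpha)m-Z\;\le\;\frac{(1+\alpha)^2m^2}{4Z},$$

where the last step is the inequality ((1+α)m − 2Z)² ≥ 0. Hence E′(1/Z′) ≤ β/Z, which is Kantorovich's inequality in its usual form. Apply it to each of the n moves, and then apply Markov's inequality to 1/X. ∎
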